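# The Breakdown Point of Nash Equilibrium Seeking in Heavy-Tailed Games under Gradient Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much gradient corruption Nash equilibrium seeking can survive. The game has $N$ players and is strongly monotone with condition number $\kappa>1$. The noise has a finite $\delta$-th moment, $1<\delta\le2$, and an attacker may replace a fraction $\varepsilon$ of each player's samples at times of its choice. Although each player's median tolerates every $\varepsilon<1/2$, we prove that the breakdown point of the game is exactly $1/(2N)$. Below this value, a backtracking algorithm converges linearly to the noise level without knowing the noise or attack parameters. Above it, no algorithm converges, even with exact gradients. For large populations we also determine the minimax error above the breakdown point. It is the sum of a term $\exp(-\Theta(1/(\kappa\varepsilon)))$ and a noise term of order $\varepsilon^{1-1/\delta}$. A multilevel median-of-means method attains it with no communication and no preset clipping threshold.

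## I. Introduction

A Nash equilibrium is an action profile from which no player gains by deviating alone. Players who do not know their expected costs must locate it from sampled gradients. These samples can be unreliable in two ways: their noise may be heavy-tailed, and they may have been tampered with.

Heavy tails can be handled by gradient clipping [2], [3]. Sun et al. [1] replaced clipping by a median-of-means (MoM) estimate at each player, which removes the clipping threshold. They also argued that the median defends against malicious gradients, and they tested this by attacking samples independently at random. Their theorems contain no attacker. The basic question therefore remains: what fraction of each player's samples can be corrupted before the equilibrium is out of reach?

For estimating the gradient at one profile, the answer is $1/2$. A separate budget for each player is the cellwise contamination model of robust statistics [4], [5], in which the coordinatewise median has breakdown point $1/2$ in every dimension. Equilibrium seeking, however, is sequential. A player's clean samples may be useless until other players have moved to the right place, so an attacker can stall the process by targeting the players in turn.

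Existing guarantees concern other attacks. They treat faulty workers among many that sample the same operator [6], adversarial agents in a communication network [7], and corruption measured by its cumulative size [8]. When the budget counts whole rounds, its cost in online convex optimization is additive [9].

The closest idea comes from interactive coding. Hoza and Schulman [10], following [11], gave each edge of a network its own error budget. They showed that the tolerable error rate lies between $1/(4\Delta)$ and $1/(2\Delta)$, where $\Delta$ is the diameter. Their bottleneck is the network. Our lower bounds hold even for a coordinator who sees all samples, so the bottleneck must be built into the costs.

The main contributions are as follows.

(1) The breakdown point is shown to be exactly $1/(2N)$, however weak the coupling between the players (Theorem 1). With exact gradients, the same fraction can be tolerated without monotonicity (Theorem 2).

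(2) If the attacker must respect its budget at all times, the optimal rate is shown to change from exponential to polynomial at $1/(2N)$ (Theorem 3).

(3) For large populations, a multilevel MoM method is designed and proved minimax optimal (Theorems 4 and 5). The tolerable fraction is then of order $1/\kappa$, up to the logarithm of the accuracy.

The proofs use several classical ideas: backtracking from noisy search [12], pairwise cancellation from majority voting [13], Lepski's method [14], and resisting oracles and hidden chains [15], [16]. A data-driven outlier threshold also appears in [9].

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\Pi_\Omega$ is the projection onto $\Omega$, $e_i$ is the $i$-th unit vector, and $(u)_+=\max\{u,0\}$. The median of an even number of values is the average of the middle two. The letters $c$ and $C$ denote positive universal constants.

## II. Problem Formulation

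Player $i\in\{1,\dots,N\}$ minimizes an expected cost $J_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subset\mathbb R$. Let $\Omega=\Omega_1\times\dots\times\Omega_N$ and $F_i=\nabla_{x_i}J_i$. The assumptions on the game and the noise follow [1].

**Assumption 1.** Each $\Omega_i$ is a compact interval, and $\Omega$ has diameter $D>0$. For fixed $x_{-i}$, the cost $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** $F=(F_1,\dots,F_N)$ is $L$-Lipschitz on $\Omega$.

**Assumption 3.** There is $\mu>0$ such that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\Omega$.

The equilibrium $x^*$ is then unique and satisfies $\langle F(x^*),x-x^*\rangle\ge0$ on $\Omega$ [17]. Put $\kappa=L/\mu$.

In round $t=1,\dots,T$, the players choose a profile $z_t\in\Omega$, and the clean sample of player $i$ is $F_i(z_t)+\xi_{i,t}$. Let $\mathcal F_t$ contain everything that precedes this draw, including $z_t$.

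**Assumption 4.** For some $\delta\in(1,2]$ and $\nu\ge0$, we have $\mathbb E[\xi_{i,t}\mid\mathcal F_t]=0$ and $\mathbb E[|\xi_{i,t}|^\delta\mid\mathcal F_t]\le\nu^\delta$.

Throughout, $q=1-1/\delta\in(0,1/2]$.

The attacker knows the game and sees the history, the current profile and the current clean samples. It may replace samples by arbitrary numbers before the players receive them. Let $B_i(t)$ count the replaced samples of player $i$ in the first $t$ rounds. The attack has *budget* $B$ if $B_i(T)\le B$ for every $i$.

For $\Omega=[-R,R]^N$, define the minimax error of the output $\hat x$ by

$$\mathcal E_T(\varepsilon)=\inf_{\text{algorithm}}\ \sup\ \mathbb E\|\hat x-x^*\| .$$

The supremum is over games and noises satisfying Assumptions 1–4 with $\|x^*\|\le R$, and over attacks with budget $\varepsilon T$. The infimum includes centralized, randomized algorithms that know all parameters. As usual in robust statistics, breakdown means that the error cannot be bounded independently of the range of the unknown:

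$$\varepsilon^*=\sup\Big\{\varepsilon:\ \sup_{R>0}\ \limsup_{T\to\infty}\mathcal E_T(\varepsilon)<\infty\Big\}.$$

**Remark 1.** At iteration $k$, the algorithm of [1] splits a polynomially growing batch into $O(\ln k)$ blocks. An attacker who knows the partition controls the estimate by replacing one sample per block. That algorithm is therefore defeated by a vanishing fraction of corrupted samples.

## III. Nash Equilibrium Seeking up to the Breakdown Point

### A. Algorithm Design

Exact projected gradient steps shrink geometrically. If a step fails to shrink, then either it or its predecessor is suspect, and the algorithm cancels both.

Fix $x_0\in\Omega$ and a block size $1\le s\le T$. Let

$$n=\lfloor T/s\rfloor,\qquad \alpha=\mu/L^2,\qquad \beta=1/(4\kappa^2).$$

The players keep a stack of iteration indices, which is initially empty. They repeat Steps 1–3 for $k=1,\dots,n$.

**Step 1: Sample collection.** Set $x_k=x_0$ if the stack is empty. Otherwise set $x_k=y_u$, where $u$ is the top index. Each player averages $s$ samples received at $x_k$, which gives a vector $\bar g_k$.

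**Step 2: Proposal.** Set $y_k=\Pi_\Omega[x_k-\alpha\bar g_k]$ and $r_k=\|y_k-x_k\|$.

**Step 3: Test.** If the stack is empty or $r_k\le(1-\beta)r_u$, push $k$ and give it the label $\lambda_k=r_k$. Otherwise pop $u$, call $(u,k)$ a *cancelled pair*, and set $\lambda_u=\lambda_k=\max\{r_u,r_k\}$.

**Step 4: Median output.** For $j=0,\dots,n$, let

$$D_j=2^{-j}D,\qquad A_j=\{k:\lambda_k\le D_j\},\qquad M_{i,j}=\operatorname{median}\{x_{i,k}:k\in A_j\}.$$

Player $i$ outputs $\hat x_i=M_{i,j}$ for the largest $j$ such that $A_j\ne\emptyset$ and $|M_{i,l}-M_{i,l-1}|\le3D_l/\beta$ for all $1\le l\le j$.

The only shared quantity is $r_k$, which can be read from the announced proposals. The announcements are assumed reliable. The algorithm does not use $B$, $\nu$ or $\delta$.

### B. Key Lemmas

The first lemma recalls the von Bahr–Esseen and Azuma–Hoeffding inequalities.

**Lemma 1** ([18], [19]).

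(i) Under Assumption 4, the average $\bar\xi$ of $\xi_{i,t},\dots,\xi_{i,t+s-1}$ satisfies $\mathbb E[|\bar\xi|^\delta\mid\mathcal F_t]\le2\nu^\delta s^{1-\delta}$.

(ii) Consider $b$ adapted events, each with conditional probability at most $p$ given the past. For $u>0$, the probability that at least $(p+u)b$ of them occur is at most $e^{-2u^2b}$.

The next lemma shows that a slight majority of accurate iterations is enough, in whatever order they occur.

**Lemma 2.** Let Assumptions 1–3 hold and fix $\tau\ge0$. Call iteration $k$ *good* if $\|\bar g_k-F(x_k)\|\le\tau$, and *bad* otherwise. If fewer than $(n-h)/2$ iterations are bad, for an integer $h\ge0$, then

$$\max_i|\hat x_i-x_i^*|\le32\kappa^2\max\{D(1-\beta)^h,\ 8\tau/\mu\}.$$

*Proof.* See Appendix A.

Conversely, corrupting half of one player's samples can stall all the players.

**Lemma 3.** Let $\kappa>1$, $\rho=\frac{\kappa-1}{\kappa+1}$ and $\Gamma=2+1/\rho$. Split the rounds into consecutive phases of lengths $\ell_1,\dots,\ell_P$. Assign a player $i_p$ to each phase $p$, and fix an integer $k\ge1$. For every algorithm there are a noise-free game on $[-R,R]^N$, satisfying Assumptions 1–3 with $\|x^*\|\le R$, and an attack such that:

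(i) in phase $p$, at most $\ell_p/2$ samples of player $i_p$ and at most $2^{-k}\ell_p$ samples of each other player are replaced;

(ii) $\mathbb E\|\hat x-x^*\|\ge R(2\Gamma)^{-kP-1}$.

*Proof.* See Appendix B.

### C. Breakdown Theorem

**Theorem 1 (Exact Breakdown Point).** For all $N\ge1$, $\kappa>1$, $\nu\ge0$ and $\delta\in(1,2]$,

$$\varepsilon^*=\frac1{2N}.$$

More precisely, the following statements hold.

(i) Let Assumptions 1–4 hold, let the attack have budget $B$, and suppose $\theta:=1-2NB/n>0$. With probability at least $1-e^{-\theta^2n/32}$, the algorithm of Section III-A satisfies

$$\max_i|\hat x_i-x_i^*|\le43\kappa^2D\,e^{-\theta n/(8\kappa^2)}+\frac{256\kappa^2\nu}{\mu s^{q}}\Big(\frac{16N}{\theta}\Big)^{1/\delta}.\tag{1}$$

If $\nu=0$, then (1) holds almost surely.

(ii) If $\varepsilon>1/(2N)$, there is $a=a(N,\kappa,\varepsilon)>0$ such that $\mathcal E_T(\varepsilon)\ge aR$ for all $T\ge(\varepsilon-\frac1{2N})^{-1}$.

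*Proof.* See Appendix C.

**Remark 2.** If $\kappa=1$, then $F(x)-\mu x$ is constant, and each player can take a median at one fixed profile. Thus arbitrarily weak coupling lowers the breakdown point from $1/2$ to $1/(2N)$. The constant $a$ is exponentially small in $N$. Theorem 5 identifies a regime in which the error is a universal fraction of $R$.

Monotonicity makes the algorithm fast, but it does not determine the threshold.

**Theorem 2 (Games without Monotonicity).** Let Assumptions 1 and 2 hold, with exact gradients and an attack of budget $B$. Let $X\subset\Omega$ be a finite $\eta$-net of $\Omega$. If $T>2NB+|X|$, a centralized algorithm finds an approximate equilibrium $\hat x$ with

$$\|\hat x-\Pi_\Omega[\hat x-F(\hat x)/L]\|\le3\eta .$$

*Proof.* See Appendix D.

In a strongly monotone game, this residual bounds $\|\hat x-x^*\|$ up to a factor depending only on $\kappa$ [17, Theorem 2.3.3]. By Theorem 1(ii), the coefficient $2N$ cannot be reduced.

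### D. Convergence Rate under Rate-Limited Attacks

The threshold persists when the attacker cannot spend its budget in advance. Define $\mathcal E'_T(\varepsilon)$ in the same way as $\mathcal E_T(\varepsilon)$, but require $B_i(t)\le\varepsilon t$ for all $i$ and all $t\le T$.

**Theorem 3 (Two Phase Transitions).** Let $N\ge2$, $\kappa>1$ and $\nu=0$. As $T\to\infty$,

$$\frac{\mathcal E'_T(\varepsilon)}R=\begin{cases}e^{-\Theta(T)},&0\le\varepsilon<\frac1{2N},\\ T^{-\Theta(1)},&\frac1{2N}<\varepsilon<\frac12,\\ \Theta(1),&\varepsilon\ge\frac12,\end{cases}$$

where the implied constants depend only on $N$, $\kappa$ and $\varepsilon$.

*Proof.* See Appendix E.

## IV. Improving MoM for Large Populations

In a large population, any fixed $\varepsilon$ exceeds $1/(2N)$, and the question becomes how small the error can be.

The attacker may spend a player's whole budget on one batch. A single MoM estimate therefore needs order $B$ blocks in every batch. Since order $\kappa$ batches are needed to halve the error, its bias bound is of order $\nu(\kappa\varepsilon)^q$. We remove the factor $\kappa^q$ by correcting this estimate with MoM estimates that use fewer blocks. This develops the bias correction of [1], which mixes one MoM estimate with the sample mean.

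### A. Algorithm Design by Multilevel Bias Correction

Given $T$, $B$ and a confidence level $\gamma\in(0,1)$, set in this section

$$n=2\lceil6\kappa\rceil,\qquad\Lambda=\ln\frac{2NT}\gamma,\qquad b_0=\Big\lceil\frac{4B}n+32\Lambda\Big\rceil,\qquad b_j=2^jb_0 .$$

Let $I\ge0$ be the least integer with $b_I\ge4B$. The algorithm starts from $x=x_0$ and runs $H=\lfloor T/(4nb_I)\rfloor$ epochs. Epoch $h$ consists of $n$ batches of size

$$m_h=b_I+\lfloor2^{h-H}T/(4n)\rfloor .$$

This uses at most $3T/4$ rounds. In batch $k=1,\dots,n$ of an epoch, player $i$ proceeds as follows. The index $i$ is omitted from its estimates.

**Step 1: Sample collection.** Collect $m_h$ samples, at the profile $x$ if $k$ is odd and at the profile $w$ of Step 4 if $k$ is even.

**Step 2: Median aggregation.** For each $j=0,\dots,I$, form $b_j$ consecutive blocks of size $\lfloor m_h/b_j\rfloor$. Let $M_{k,j}$ be the median of the block means. For $j\ge1$, put $\Delta_{k,j}=M_{k,j-1}-M_{k,j}$.

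**Step 3: Online bias correction.** Using the batches of the current epoch, compute

$$W_k(u)=\sum_{j=1}^I2^j\,\mathbf 1\{|\Delta_{k,j}|>2^{j/2}u\},\qquad u_k=\min\Big\{u\ge0:\sum_{l=1}^kW_l(u)\le6n\Big\},$$

$$\hat g_k=M_{k,I}+\sum_{j=1}^I\operatorname{median}\{-2^{j/2}u_k,\ \Delta_{k,j},\ 2^{j/2}u_k\}.\tag{2}$$

The minimum exists because each $W_l$ is nonincreasing, right-continuous and eventually zero.

**Step 4: Action update.** Compute $\Pi_{\Omega_i}[x_i-\hat g_k/(2L)]$. Store it as $w_i$ if $k$ is odd, and as the new $x_i$ if $k$ is even.

Step 4 is the extragradient update [20], and $\hat x$ is the final $x$. Each player uses only its own actions and samples. The level $u_k$ is computed from the data, and neither $\nu$ nor $\delta$ is used.

### B. Convergence Theorem

The following deterministic lemma shows that (2) performs, in mean square, as if the number of corrupted samples in each batch were known.

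**Lemma 4.** Let $f_1,\dots,f_n\in\mathbb R$ and $\sigma\ge0$. Suppose there are levels $j_k\in\{0,\dots,I\}$ with $\sum_k2^{j_k}\le3n$ such that $|M_{k,j}-f_k|\le2^{j/2}\sigma$ whenever $j_k\le j\le I$. Then

$$\sum_{k=1}^n(\hat g_k-f_k)^2\le32^2n\sigma^2 .$$

*Proof.* See Appendix F.

**Theorem 4 (Convergence Rate of Multilevel MoM).** Let Assumptions 1–4 hold, and let the attack have budget $B$. With probability at least $1-\gamma$, the algorithm of Section IV-A satisfies

$$\|\hat x-x^*\|\le2\|x_0-x^*\|\exp\Big(-\frac{cT}{\kappa(B+\Lambda)}\Big)+\frac{C\sqrt N\nu}\mu\Big(\frac{B+\kappa\Lambda}T\Big)^{q}.\tag{3}$$

*Proof.* See Appendix G.

### C. Minimax Optimality

**Theorem 5 (Minimax Error in Large Populations).** Let $\kappa\ge2$, $0<\varepsilon\le1$, $T\ge4/\varepsilon$ and $N\ge10/\varepsilon$. Put $\Phi=\sqrt N\nu\varepsilon^q/\mu$. Then

$$\mathcal E_T(\varepsilon)\ge\max\Big\{\frac R2\exp\Big(-\frac{20}{\kappa\varepsilon}-\frac{400\ln(10/\varepsilon)}{N\varepsilon^2}\Big),\ \frac16\min\{R,\Phi\}\Big\}.\tag{4}$$

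In particular, if $N\ge400\varepsilon^{-2}\ln(10/\varepsilon)$, then for all sufficiently large $T$,

$$c\min\{R,\ Re^{-C/(\kappa\varepsilon)}+\Phi\}\le\mathcal E_T(\varepsilon)\le C\min\{R,\ Re^{-c/(\kappa\varepsilon)}+\Phi\}.\tag{5}$$

*Proof.* See Appendix H.

**Remark 3.** Consider a large population with exact gradients. By (5), the largest fraction that permits a small error $\eta$ is of order $1/(\kappa\ln(R/\eta))$. The budget thus multiplies the iteration count of the extragradient method. If $\varepsilon\ge1/\kappa$, no algorithm improves on the initial guess by more than a constant factor, however many samples it draws.

## V. Conclusions

The robustness of each player's estimator does not pass to the game. Against an attacker who times its interventions, Nash equilibrium seeking has breakdown point exactly $1/(2N)$, and a backtracking method attains it under heavy-tailed noise. In large populations, multilevel MoM attains the minimax error above this threshold without communication.

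Three questions remain open. The boundary case $\varepsilon=1/(2N)$ is not decided here. The noise term in (1) is not claimed to be optimal in $\kappa$ or $N$. Finally, (3) and (4) do not match in general when $N$ lies between $1/\varepsilon$ and $\varepsilon^{-2}\ln(1/\varepsilon)$.

## Appendix

### A. Proof of Lemma 2

Let $G(x)=\Pi_\Omega[x-\alpha F(x)]$. This map fixes $x^*$, and its Lipschitz constant is at most

$$(1-2\alpha\mu+\alpha^2L^2)^{1/2}=(1-\kappa^{-2})^{1/2}\le1-2\beta .$$

A good iteration has $\|y_k-G(x_k)\|\le\alpha\tau$. Put

$$\lambda^*=\max\{D(1-\beta)^h,\ 2\alpha\tau/\beta\}.$$

Since $2\alpha\tau/\beta=8\tau/\mu$, the claimed bound equals $8\lambda^*/\beta$. We use three facts.

(a) *If $k$ is good, $\lambda\ge\lambda^*$ and $r_k\le\lambda$, then $\|x_k-x^*\|\le\lambda/\beta$.* Indeed,

$$2\beta\|x_k-x^*\|\le\|x_k-G(x_k)\|\le r_k+\alpha\tau\le2\lambda .$$

(b) *A cancelled pair $(u,k)$ of two good iterations has label at most $\lambda^*$.* Because $x_k=y_u$,

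$$(1-\beta)r_u<r_k=\|y_k-y_u\|\le(1-2\beta)r_u+2\alpha\tau .$$

This gives $r_u<2\alpha\tau/\beta$, and then also $r_k\le2\alpha\tau/\beta$.

(c) *At most $h$ indices in the final stack have labels above $\lambda^*$.* The bottom label is at most $D$, and each further label is at most $1-\beta$ times the one below it.

Fix $\lambda\ge\lambda^*$ and let $A=\{k:\lambda_k\le\lambda\}$. Every index lies in the final stack or in exactly one cancelled pair. By (b) and (c), the complement of $A$ consists of at most $h$ stack indices and of pairs that each contain a bad iteration. It therefore contains at least $(n-|A|-h)/2$ bad iterations.

Hence fewer than $|A|/2$ members of $A$ are bad, and in particular $A\neq\emptyset$. Since $r_k\le\lambda_k$, fact (a) gives

$$|M_{i,j}-x_i^*|\le D_j/\beta\qquad\text{whenever }D_j\ge\lambda^*.\tag{6}$$

If $\lambda^*>D$, the lemma holds because $\hat x\in\Omega$. Otherwise, let $j^*$ be the largest integer with $2^{-j^*}D\ge\lambda^*$. Then $D_{j^*}<2\lambda^*$, and $j^*\le h\le n$ because $1-\beta\ge1/2$.

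By (6), all tests in Step 4 with $l\le j^*$ are passed. The later tests that are passed move the output by at most $\sum_{l>j^*}3D_l/\beta\le3D_{j^*}/\beta$. Thus $|\hat x_i-x_i^*|\le4D_{j^*}/\beta\le8\lambda^*/\beta$. ∎

### B. Proof of Lemma 3

Let $c_0=(L+\mu)/2$. If $S:\mathbb R^N\to\mathbb R^N$ is $\rho$-Lipschitz, then

$$F(x)=c_0(x-S(x))\tag{7}$$

is strongly monotone with modulus $c_0(1-\rho)=\mu$ and Lipschitz with constant $c_0(1+\rho)=L$. The costs $J_i(x)=\int_0^{x_i}F_i(u,x_{-i})\,du$ satisfy Assumption 1. A fixed point of $S$ in $\Omega$ is the equilibrium.

*The games.* Let $Q=kP+1$. Put $i(l)=i_p$ for $(p-1)k<l\le pk$, and $i(Q)=1$. For a sign vector $\sigma\in\{\pm1\}^Q$, define

$$a_l=R\Gamma^{-l},\qquad y_0=0,\qquad y_l=y_{l-1}+\sigma_la_le_{i(l)} .$$

Let $U_l$ be the open ball with center $y_l$ and radius $a_l$. The two choices of $\sigma_l$ give disjoint balls inside $U_{l-1}$. Set

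$$\phi_l(x)=\min\{a_l,\ \rho(a_{l-1}-\|x-y_{l-1}\|)_+\},\qquad S_l=\sum_{j=1}^l\sigma_j\phi_je_{i(j)} .$$

The function $\phi_l$ is $\rho$-Lipschitz, depends only on $\sigma_1,\dots,\sigma_{l-1}$, and vanishes outside $U_{l-1}$. Since $\rho(\Gamma-2)=1$, it equals $a_l$ whenever $\|x-y_{l-1}\|\le2a_l$, and in particular on the closure $\bar U_l$. Hence $S_l=y_l$ on $\bar U_l$.

It follows that $S_l=S_{l-1}$ outside $U_{l-1}$, while $S_l=y_{l-1}+\sigma_l\phi_le_{i(l)}$ on $\bar U_{l-1}$. Splitting a segment at the boundary of $U_{l-1}$ shows by induction that $S_l$ is $\rho$-Lipschitz. We use the game (7) with $S=S_Q$. Its equilibrium is $y_Q$, and $\|y_Q\|\le\sum_{l\ge1}a_l\le R$.

*The answers.* In phase $p$, write $l=(p-1)k+1$. Let $\psi(z)=1$ if $\langle z-y_{l-1},e_{i_p}\rangle\ge0$, and $\psi(z)=-1$ otherwise. At the profile $z$, the attacker delivers

$$c_0\big(z-S_{l-1}(z)+\psi(z)\phi_l(z)e_{i_p}\big).\tag{8}$$

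This vector depends only on $\sigma_1,\dots,\sigma_{l-1}$. Note that $\psi=\sigma_l$ on $U_l$. The answer has two properties.

- If $\psi(z)=-\sigma_l$, then $z\notin U_l$. Hence $S_Q(z)=S_l(z)$, and (8) equals $F(z)$.
- If $z\notin U_{pk}$, then $S_Q(z)=S_{pk}(z)$. Hence (8) agrees with $F(z)$ in every coordinate other than $i_p$.

*The signs.* Fix the random seed of the algorithm and choose the signs phase by phase. Given $\sigma_1,\dots,\sigma_{l-1}$, the answers (8) determine all profiles of phase $p$.

Choose $\sigma_l$ so that $\psi(z_t)=\sigma_l$ in at most half of the rounds of this phase. For $j=l+1,\dots,pk$, choose $\sigma_j$ so that $U_j$ contains at most half of the phase's profiles lying in $U_{j-1}$, counted with multiplicity. At most $2^{-k}\ell_p$ of them then lie in $U_{pk}$, so the two properties give (i). Finally, $\hat x$ does not depend on $\sigma_Q$, and one of its two values gives $\|\hat x-y_Q\|\ge a_Q$.

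For each fixed $\sigma$, let the attack deliver (8), but stop interfering if an answer would violate (i). This attack always satisfies (i). For every seed, we have found a sign vector for which it never stops and the error is at least $a_Q$. Averaging over the $2^Q$ sign vectors shows that one of them has expected error at least $2^{-Q}a_Q=R(2\Gamma)^{-Q}$. ∎

### C. Proof of Theorem 1

(i) Let $\bar\xi_k\in\mathbb R^N$ be the average clean noise in iteration $k$, and put $\tau=\nu s^{-q}(16N/\theta)^{1/\delta}$. Since $\delta\le2$, we have $\|\bar\xi_k\|^\delta\le\sum_i|\bar\xi_{i,k}|^\delta$. By Lemma 1(i) and Markov's inequality, the event $\|\bar\xi_k\|>\tau$ has conditional probability at most $\theta/8$.

By Lemma 1(ii), fewer than $\theta n/4$ of these events occur, except with probability $e^{-\theta^2n/32}$. If $\nu=0$, almost surely none occurs.

At most $NB=(1-\theta)n/2$ iterations contain a replaced sample. Hence fewer than $(n-h)/2$ iterations are bad, where $h=\lfloor\theta n/2\rfloor$. Lemma 2 and the inequality $(1-\beta)^h\le\frac43e^{-\theta n/(8\kappa^2)}$ give (1).

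(ii) Let $\eta=\varepsilon-1/(2N)$ and choose $k\ge1$ with $2^{-k}\le\eta/2$. Apply Lemma 3 with $P=N$, $i_p=p$ and $\ell_p\le T/N+1$. For $T\ge1/\eta$,

$$B_i(T)\le\frac T{2N}+\frac12+2^{-k}T\le\varepsilon T .$$

Thus (ii) holds with $a=(2\Gamma)^{-kN-1}$.

For $\varepsilon<1/(2N)$, part (i) with $s=1$ bounds $\limsup_T\mathcal E_T(\varepsilon)$ independently of $R$. For $\varepsilon>1/(2N)$, part (ii) excludes such a bound. Hence $\varepsilon^*=1/(2N)$. ∎

### D. Proof of Theorem 2

A *record* is a pair $(x,g)$ of a point $x\in X$ and a vector received there. It is a *certificate* if $\|x-\Pi_\Omega[x-g/L]\|\le3\eta$. Two records *conflict* if $\|g-g'\|>L\|x-x'\|$, in which case at least one of them is false.

The algorithm keeps a list without conflicts. If the list contains a certificate, it samples that point again. Otherwise it samples a point of $X$ that has no record in the list. If the new record conflicts with a stored record, it discards the new record and one conflicting record. Otherwise it stores the new record.

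To see that this rule is well defined, suppose that every point of $X$ has a record. By Kirszbraun's theorem, the records extend to an $L$-Lipschitz map $\tilde F$. The map $x\mapsto x-\Pi_\Omega[x-\tilde F(x)/L]$ is $3$-Lipschitz, and by Brouwer's theorem it has a zero in $\Omega$. The record at the nearest point of $X$ is then a certificate.

Stored records at the same point are identical. By induction, all stored certificates are copies of one record, and the other records lie at distinct points.

Suppose that $P$ pairs have been discarded after $T$ rounds. Each pair contains a false record, so $P\le NB$ and at most $NB-P$ stored records are false. The number of stored certificates is at least

$$T-2P-|X|>2(NB-P)\ge NB-P .$$

One of them is therefore true, and the algorithm outputs their common point. ∎

### E. Proof of Theorem 3

*The case $\varepsilon<1/(2N)$.* The upper bound is Theorem 1(i) with $s=1$. For the lower bound, apply Lemma 3 with $k=1$ and $T$ phases of length one. No sample is replaced in such a phase.

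*The case $1/(2N)<\varepsilon<1/2$.* For the upper bound, let $t_0=0$ and $t_j=\lfloor t_{j-1}/(1-2\varepsilon)\rfloor+1$. Then $t_j-t_{j-1}>2\varepsilon t_j$. If the players hold one profile during the rounds $(t_{j-1},t_j]$, their sample medians are the exact gradients. They can therefore apply the contraction $G$ of Appendix A a number of times proportional to $\ln T$.

For the lower bound, choose $\eta>0$ and $k$ such that $(1+\eta)\varepsilon_0\le\varepsilon$, where $\varepsilon_0=\frac1{2N}+2^{-k}$. Arrange the phases in cycles that target the players $1,\dots,N$ in turn. In a cycle that starts after $t'$ rounds, give each phase the length $\max\{1,\lfloor\eta t'/N\rfloor\}$. Truncate this schedule at $T$ and apply Lemma 3.

While the phases have length one, no sample is replaced. Any later cycle ends by round $(1+\eta)t'$. In every cycle, each player loses at most $\varepsilon_0$ times the untruncated length of the cycle. For a round $t$ in one of the later cycles, this gives

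$$B_i(t)\le\varepsilon_0(1+\eta)t'\le\varepsilon t .$$

Each complete cycle lasts at least $\eta t'/2$ rounds, so $P=O(\ln T)$. Lemma 3(ii) gives the polynomial lower bound.

*The case $\varepsilon\ge1/2$.* Use the games of Appendix B with $k=P=1$, so that $Q=2$. Answer round 1 by (8). Afterwards, alternate between the gradients of the two games $\sigma_2=\pm1$.

For every seed, one value of $\sigma_1$ makes the first answer true. Then $B_i(t)\le\lceil(t-1)/2\rceil\le t/2$ in both games, and the answers do not depend on $\sigma_2$. The stopping rule and averaging argument of Appendix B give an expected error of at least $R(2\Gamma)^{-2}$. The output $0$ has error at most $R$. ∎

### F. Proof of Lemma 4

Put $d_{k,j}=2^{-j/2}|\Delta_{k,j}|$. For $j>j_k$, the hypothesis gives $d_{k,j}\le2\sigma$. Hence $W_k(2\sigma)\le2^{j_k+1}$ and $\sum_kW_k(2\sigma)\le6n$. It follows that $u_k\le2\sigma$ for every $k$.

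Every nonempty finite set $A$ of integers satisfies

$$\sum_{j\in A}2^{j/2}\le3.5\cdot2^{(\max A)/2}\le3.5\Big(\sum_{j\in A}2^j\Big)^{1/2}.$$

Comparing (2) with the identity $M_{k,j_k}=M_{k,I}+\sum_{j>j_k}\Delta_{k,j}$, we obtain

$$\begin{aligned}|\hat g_k-f_k|&\le2^{j_k/2}\sigma+\sum_{1\le j\le j_k}2^{j/2}u_k+\sum_{j>j_k}2^{j/2}(d_{k,j}-u_k)_+\\&\le8\sigma2^{j_k/2}+3.5\int_0^{2\sigma}\mathbf 1\{u_k\le u\}\sqrt{W_k(u)}\,du .\end{aligned}\tag{9}$$

The second line uses $(d_{k,j}-u_k)_+=\int_{u_k}^{2\sigma}\mathbf 1\{d_{k,j}>u\}\,du$ for $j>j_k$.

Fix $u$, and let $k'$ be the last index with $u_{k'}\le u$. Then

$$\sum_k\mathbf 1\{u_k\le u\}W_k(u)\le\sum_{k\le k'}W_k(u_{k'})\le6n .$$

If there is no such index, the left side is zero. Minkowski's inequality applied to (9) now gives

$$\Big(\sum_k(\hat g_k-f_k)^2\Big)^{1/2}\le8\sigma\sqrt{3n}+7\sigma\sqrt{6n}\le32\sigma\sqrt n .\qquad∎$$

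### G. Proof of Theorem 4

*Estimation error.* Fix a player, a batch of epoch $h$ and a level $j$. The block size is $s=\lfloor m_h/b_j\rfloor\ge m_h/(2b_j)$. Call a block *noisy* if its average clean noise exceeds $16\nu s^{-q}$ in absolute value. By Lemma 1(i), this has conditional probability at most $1/8$. By Lemma 1(ii), fewer than $b_j/4$ blocks are noisy, except with probability $e^{-b_j/32}\le e^{-2^j\Lambda}$.

The total failure probability over all players, batches and levels is at most $2NTe^{-\Lambda}=\gamma$. Assume from now on that no failure occurs.

Fix a player and an epoch $h$. Let $B^{(k)}$ count the player's replaced samples in batch $k$, and let $f_k$ be its true gradient in that batch. Let $j_k$ be the least level with $b_{j_k}\ge4B^{(k)}$. Then $j_k\le I$ and

$$\sum_k2^{j_k}\le\sum_k\Big(1+\frac{8B^{(k)}}{b_0}\Big)\le3n .$$

For $j\ge j_k$, more than half of the blocks are neither noisy nor attacked. Since $q\le1/2$,

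$$|M_{k,j}-f_k|\le16\nu(2b_j/m_h)^q\le2^{j/2}\sigma_h,\qquad\sigma_h:=23\nu(b_0/m_h)^q .$$

Let $\zeta_k\in\mathbb R^N$ collect the players' estimation errors in batch $k$. Summing Lemma 4 over the players gives

$$\sum_{k=1}^n\|\zeta_k\|^2\le32^2Nn\sigma_h^2 .\tag{10}$$

*One extragradient step.* Write $\alpha=1/(2L)$, $w=\Pi_\Omega[x-\alpha g]$ and $x^+=\Pi_\Omega[x-\alpha g']$, where $g=F(x)+\zeta$ and $g'=F(w)+\zeta'$. The two projection inequalities are

$$2\alpha\langle g',x^+-x^*\rangle\le\|x-x^*\|^2-\|x^+-x^*\|^2-\|x^+-x\|^2,$$

$$2\alpha\langle g,w-x^+\rangle\le\|x-x^+\|^2-\|w-x^+\|^2-\|w-x\|^2 .$$

Adding them and using Young's inequality yields

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\alpha\langle g',w-x^*\rangle+\alpha^2\|g'-g\|^2-\|w-x\|^2 .$$

By Assumptions 2 and 3 and the equilibrium condition,

$$\alpha^2\|g'-g\|^2\le\tfrac12\|w-x\|^2+4\alpha^2(\|\zeta\|^2+\|\zeta'\|^2),$$

$$-2\alpha\langle g',w-x^*\rangle\le-\alpha\mu\|w-x^*\|^2+\tfrac\alpha\mu\|\zeta'\|^2 .$$

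Since $\alpha\mu\le1/2$, we have $\alpha\mu\|w-x^*\|^2+\frac12\|w-x\|^2\ge\frac{\alpha\mu}2\|x-x^*\|^2$ and $4\alpha^2\le2\alpha/\mu$. Therefore

$$\|x^+-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|x-x^*\|^2+\frac3{2\kappa\mu^2}(\|\zeta\|^2+\|\zeta'\|^2).\tag{11}$$

*All epochs.* Let $V_h$ be the squared error after epoch $h$. An epoch contains at least $6\kappa$ steps, and $n\le14\kappa$. By (10), (11) and $e^{-3/2}<1/4$,

$$V_h\le\tfrac14V_{h-1}+21\cdot32^2N\sigma_h^2/\mu^2 .$$

Because $m_h\ge2^{h-H}T/(4n)$ and $2q\le1$, we have $\sigma_h^2\le23^2\nu^22^{H-h}(4nb_0/T)^{2q}$. Summing the geometric series gives

$$V_H\le4^{-H}V_0+\frac{CN\nu^2}{\mu^2}\Big(\frac{4nb_0}T\Big)^{2q}.$$

This also holds when $H=0$. Finally, $nb_0\le4B+476\kappa\Lambda$, $b_I\le8B+34\Lambda$ and $H\ge T/(56\kappa b_I)-1$. Taking square roots proves (3). ∎

### H. Proof of Theorem 5

*The first term of (4).* Let $K=\lceil4/\varepsilon\rceil\le5/\varepsilon$. Form $2K$ groups of $d=\lfloor N/(2K)\rfloor\ge N/(4K)$ players, and write $x^{(j)}\in\mathbb R^d$ for the actions of group $j$. With $\rho$ as in Lemma 3, define

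$$\theta=\Big(\frac\varepsilon{20K}\Big)^{1/d},\qquad r_j=r_1(\rho\theta)^{j-1},\qquad\sum_{j=1}^{2K}r_j^2=R^2 .$$

Draw independent vectors $v_j$ uniformly from the centered balls of radius $r_j$ in $\mathbb R^d$. Set

$$S^{(1)}(x)=v_1,\qquad S^{(j)}(x)=\Big(1-\frac{\|x^{(j-1)}-v_{j-1}\|}{\theta r_{j-1}}\Big)_+v_j\quad(j\ge2),$$

and let $S$ vanish in the remaining coordinates. For $j\ge2$, the map $S^{(j)}$ is a $\rho$-Lipschitz function of $x^{(j-1)}$ alone, so $S$ is $\rho$-Lipschitz. The noise-free game (7) has the equilibrium $(v_1,\dots,v_{2K},0)$, whose norm is at most $R$.

Split the rounds into $K$ phases of length at most $\lceil T/K\rceil\le\varepsilon T/2$. Ignore the budget for the moment. In phase $p$, the attacker delivers $c_0z^{(j)}$ to every group $j\ge p$ and the true gradients to everyone else. These answers depend only on $v_1,\dots,v_{p-1}$. Hence the profiles of phase $p$ are independent of $v_j$ for $j\ge p$, and $\hat x$ is independent of $v_j$ for $j>K$.

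Say that $z$ *hits* $j$ if $\|z^{(j)}-v_j\|<\theta r_j$. If $z$ is independent of $v_j$, a comparison of volumes bounds the probability of a hit by $\theta^d$. Call a round of phase $p$ *exceptional* if its profile hits some $j\ge p$. In every other round of that phase, only group $p$ can receive false samples.

The expected number of exceptional rounds is at most $2KT\theta^d=\varepsilon T/10$. Their number therefore exceeds $\varepsilon T/2$ with probability at most $1/5$. The output hits some $j>K$ with probability at most $K\theta^d\le1/20$. Thus, with probability at least $3/4$, every budget is respected and

$$\|\hat x-x^*\|^2\ge\theta^2\sum_{j>K}r_j^2\ge\tfrac12\theta^2(\rho\theta)^{2K}R^2 .$$

Now let the attack stop whenever it would exceed a budget. This makes it admissible and changes nothing on the event above. Averaging over the vectors $v_j$ gives

$$\mathcal E_T(\varepsilon)\ge\frac R2\rho^K\theta^{K+1}.$$

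For $\kappa\ge2$, we have $\ln(1/\rho)\le4/\kappa$, so $K\ln(1/\rho)\le20/(\kappa\varepsilon)$. Moreover,

$$(K+1)\ln\frac1\theta\le\frac{8K^2}N\ln\frac{100}{\varepsilon^2}\le\frac{400\ln(10/\varepsilon)}{N\varepsilon^2}.$$

This proves the first bound.

*The second term of (4).* This is the standard two-point argument for contaminated means. Let $p=\varepsilon/2$ and $a=\min\{\nu p^q/2,\ \mu R/\sqrt N\}$, and let $\mathbf 1$ be the all-ones vector. Consider the two games $F^\pm(x)=\mu x\mp a\mathbf 1$. Their clean samples are $\mu z_t\mp(a/p)\chi_t\mathbf 1$, where the $\chi_t$ are independent Bernoulli variables with mean $p$. The noise is centered, and its $\delta$-th moment is at most $2a^\delta p^{1-\delta}\le\nu^\delta$.

The attacker delivers $\mu z_t$ as long as its budget lasts. By Markov's inequality, $\sum_t\chi_t\le\varepsilon T$ with probability at least $1/2$. On this event the two games produce the same answers, while their equilibria $\pm(a/\mu)\mathbf 1$ are $2\sqrt Na/\mu$ apart. Hence

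$$\mathcal E_T(\varepsilon)\ge\frac{\sqrt Na}{2\mu}\ge\frac16\min\{R,\Phi\}.$$

*Proof of (5).* The lower bound follows from (4). For the upper bound, apply Theorem 4 with $x_0=0$, $B=\varepsilon T$ and $\gamma=1/T$. For large $T$, we have $\kappa\Lambda\le\varepsilon T$, and the failure event contributes at most $D/T\le Re^{-c/(\kappa\varepsilon)}$ to the expected error. The output $0$ gives the remaining bound $\mathcal E_T(\varepsilon)\le R$. ∎
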